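# A Critical Gain and Hidden Synchronization for Super-Sampled Deferrable Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized control of deferrable loads is meant to prevent synchronization. In the architecture of Meyn, Barooah, Bušić, Chen and Ehren, delay is also reduced by *super-sampling*: the loads read a common command on $m$ staggered clocks. This paper shows that the second device can defeat the first.

The setting is their mean-field model of pool pumps, with zero reference, a fixed bounded aperiodic jitter in the run times, and a long cycle. For a symmetric schedule under proportional control, the equilibrium is linearly stable at any fixed gain without super-sampling. With $m\ge3$ it loses stability at a gain that tends to $2\pi m\tan(\pi/m)$, whatever the jitter. Integral action does not remove the instability.

For uniformly distributed clocks and any proportional gain above $2\pi^2$, the nonlinear symmetric model has an exact periodic solution in which each clock class cycles with an amplitude of order one, while the aggregate power is nearly constant. Its limiting profile is a Jacobi elliptic function. Stability of this solution is not established.

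## I. Introduction

A large population of flexible loads can help to balance a power grid, provided the loads do not fall into step. In the approach of [1], a balancing authority (BA) broadcasts a scalar command, and each load responds with a randomized policy obtained from Todorov's optimal control problem [2]. The BA computes the command from the aggregate power consumption using a PI controller.

A pool pump in [1] reads the command once every half hour, which is too slow for the grid. The pools are therefore divided into $m$ classes that read it in turn. This super-sampling divides the delay by $m$, and a shorter delay would normally permit a larger gain.

This paper asks whether anything is paid for the shorter delay. The BA measures only the sum of the $m$ classes. *Can its feedback excite the differences between them?*

It can. The results below concern pools whose run times consist of a long fixed part and a bounded aperiodic jitter, with the reference held at zero.

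(i) For a symmetric schedule under proportional control, the critical gain in the long-cycle limit is
$$
k_m=2\pi m\tan(\pi/m)\quad(3\le m<\infty),\qquad k_\infty=2\pi^2,\qquad k_1=k_2=\infty. \tag{1}
$$
Thus $k_m<33$ for every $m\ge3$. Theorem 3.1 also treats PI control, and proves instability at high gain for every duty cycle.

(ii) For a symmetric schedule, uniformly distributed clocks ($m=\infty$) and a proportional gain above $k_\infty$, the nonlinear model has a synchronized solution that the BA can hardly see (Theorem 3.2). At a gain near $26.3$, the fraction of pumps operating in each class swings between about 10% and 90%, while the aggregate error vanishes as the cycle grows.

The jitter is absent from (1) because of the optimal design. Its variance sets the rate at which the phases of the pools disperse, but it also sets their sensitivity to the command, and the two effects cancel. The experiments in [1] use $m=12$ and a proportional gain of $20$, while $k_{12}\approx20.2$.

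Positive realness of the linearized model was established for reversible loads in [3], and for a different policy in [4]. These results concern a population with a single clock. The daily resonance of the pool model is discussed in [5]. In [4], [6] the loads sample the command at geometrically distributed times, and Section III-C shows that this avoids the instability under proportional control. I know of no earlier closed-loop stability theorem for the super-sampled model.

The closest phenomenon that I know is the sideband instability of parallel inverters with asynchronous carriers [7]. Synchronization of loads through feedback is studied in [8], [9]. In [9] it requires a control lag of half a cycle, whereas here the lag is a vanishing fraction of the cycle. The reduction to a diffusing phase follows the tradition of [10]. The threshold is also reminiscent of the value $2\pi\sqrt3$ for the three-species ABC model [11].

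Section II describes the closed loop and its linearization. The main results are in Section III, and open questions are listed in Section IV. Two lemmas are proved in the Appendix.

## II. Feedback with staggered clocks

### A. Control architecture

A load has a finite state space, an irreducible and aperiodic nominal transition matrix $P_0$ with invariant law $\pi_0$, and power consumption $\mathcal U$. Put $y^0=\pi_0(\mathcal U)$. The policy of [1] is
$$
P_\zeta(x,x')=e^{\zeta\mathcal U(x)-\Lambda}\,P_0(x,x')\,\frac{v(x')}{v(x)},
$$
where $(e^\Lambda,v)$ is the Perron–Frobenius eigenpair of the matrix $e^{\zeta\mathcal U(x)}P_0(x,x')$.

The unit of time is the sampling interval of a load, so the grid operates at times $t\in m^{-1}\mathbb Z$. Let $\mu_t$ be the distribution of the class that reads the command at time $t$, just after its update. The mean-field closed loop is
$$
\begin{gathered}
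\mu_t=\mu_{t-1}P_{\zeta_t},\qquad x_t=\mu_t(\mathcal U),\qquad y_t=\frac1m\sum_{j=1}^m x_{t-j/m},\\
e_t=y^0-y_t,\qquad \zeta_t=ke_t+\beta I_t,\qquad I_t=I_{t-1/m}+e_t/m,
\end{gathered}\tag{2}
$$
with $k>0$ and $\beta\ge0$. The integrator is omitted if $\beta=0$.

The classes in [1] are bins that approximate unsynchronized clocks. The model without binning is denoted $m=\infty$. In it, $t$ is real, $y_t=\int_{t-1}^t x_r\,dr$, and $\dot I_t=e_t$.

The equilibrium $\mu_t\equiv\pi_0$, $\zeta_t\equiv0$ is called *linearly stable* if its linearization has no nonzero solution proportional to $e^{st}$ with $\operatorname{Re}s\ge0$. It is *linearly unstable* if there is one with $\operatorname{Re}s>0$. For finite $m$, these properties imply local exponential stability and Lyapunov instability of (2), respectively.

### B. Load model

A pool has states $(\circ,a)$, where $\circ\in\{\oplus,\ominus\}$ indicates on or off, and $a\ge1$ is the time spent in that mode. The function $\mathcal U$ is the indicator of $\oplus$. Under $P_0$ the sojourns in the two modes are independent, and are distributed as
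$$
\tau_\oplus=n_\oplus+\xi\ge1,\qquad \tau_\ominus=n_\ominus+\xi\ge1,
$$
where $n_\oplus,n_\ominus$ are integers. The *jitter* $\xi$ is a bounded integer random variable with variance $\sigma^2$. It is assumed aperiodic: $|\mathsf E w^\xi|<1$ when $|w|=1$, $w\ne1$.

The mean cycle length is $D=\mathsf E\tau_\oplus+\mathsf E\tau_\ominus$, and the duty cycle is $\alpha=\mathsf E\tau_\oplus/D=y^0$. The pool is *symmetric* if $n_\oplus=n_\ominus$. Limits $D\to\infty$ are taken with $\xi,m,k,\beta$ fixed.

Put $\theta_\oplus=\zeta-\Lambda$ and $\theta_\ominus=-\Lambda$. Iterating the eigenvector equation to the end of a sojourn gives
$$
v(\oplus,a)=v(\ominus,1)\,\mathsf E\big[e^{\theta_\oplus(\tau_\oplus-a+1)}\mid\tau_\oplus\ge a\big],
$$
and likewise with the modes exchanged. Hence the probability of switching from $(\circ,a)$ under $P_\zeta$ is the hazard rate of a tilted sojourn,
$$
\frac{e^{\theta_\circ a}\,\mathsf P\{\tau_\circ=a\}}{\mathsf E[e^{\theta_\circ\tau_\circ};\,\tau_\circ\ge a]}. \tag{3}
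$$
The tilts are determined by $\theta_\oplus-\theta_\ominus=\zeta$ and $\mathsf Ee^{\theta_\oplus\tau_\oplus}\,\mathsf Ee^{\theta_\ominus\tau_\ominus}=1$. Their derivatives at $\zeta=0$ are $1-\alpha$ and $-\alpha$. They have opposite signs, so each is bounded by $|\zeta|$. For a symmetric pool it follows that, uniformly in $D$,
$$
\theta_\oplus(\zeta)=\zeta/2+O(\zeta^2),\qquad \theta_\ominus(\zeta)=\theta_\oplus(-\zeta). \tag{4}
$$

### C. Linearized model

Let $\mathcal E=dP_\zeta/d\zeta$ at $\zeta=0$. The transfer function of one class, in the delay variable $w$, is
$$
G(w)=\sum_{t\ge0}w^t\,\pi_0\mathcal E P_0^t\,\mathcal U.
$$
It is analytic in a neighborhood of the closed unit disk. Put $F(w)=(1-w)G(w)$ and
$$
c(s)=\frac{k}{m(e^{s/m}-1)}+\frac{\beta}{4m^2\sinh^2(s/2m)},
$$
with $c(s)=k/s+\beta/s^2$ if $m=\infty$.

**Proposition 2.1.** *Suppose $G(1)>0$. Let $\operatorname{Re}s\ge0$ and $|\operatorname{Im}s|\le\pi m$. The linearization of (2) has a nonzero solution proportional to $e^{st}$ if and only if $s\neq0$ and*
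$$
1+c(s)F(e^{-s})=0. \tag{5}
$$

*Proof.* Since $P_0$ is stable on vectors of zero sum, such a solution is determined by the amplitude of $\zeta$. Let $s\ne0$, $z=e^{s/m}$ and $w=e^{-s}$. The gains from $\zeta$ to $x$, from $x$ to $y$, and from $e$ to $\zeta$ are
$$
G(w),\qquad \frac{1-w}{m(z-1)},\qquad k+\frac{\beta z}{m(z-1)},
$$
or their limits if $m=\infty$. Their product is $c(s)F(w)$. A constant solution requires $G(1)\zeta=0$ if $\beta>0$, and $(1+kG(1))\zeta=0$ if $\beta=0$, so it vanishes. ∎

For pools, $G$ can be computed. Write $f_\circ(w)=\mathsf Ew^{\tau_\circ}$, and for $a<\max\xi$ put
$$
p_a=\mathsf P\{\xi=a\mid\xi\ge a\},\qquad \varphi_a(w)=\mathsf E[w^{\xi-a}\mid\xi>a].
$$
The polynomial
$$
Q(w)=\sum_a p_a\,\mathsf E[(\xi-a)_+]\,\frac{1-\varphi_a(w)}{1-w}
$$
depends only on the jitter.

**Proposition 2.2.** *For the pool model, $Q(1)=\sigma^2$ and*
$$
G=\frac{Q\,R}{D\,(1-f_\oplus f_\ominus)},\qquad R=(1-\alpha)(1-f_\ominus)+\alpha(1-f_\oplus). \tag{6}
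$$
*In particular $G(1)>0$. For a symmetric pool, $G=Q/(D(1+f))$ with $f=f_\oplus=f_\ominus$.*

*Proof.* We have $\pi_0(\circ,a)=\mathsf P\{\tau_\circ\ge a\}/D$. Put $q_a=p_a\mathsf E[(\xi-a)_+]/D$. Differentiating (3) shows that a unit impulse in $\zeta$ has two first-order effects, for each $a$:

- mass $(1-\alpha)q_a$ arrives at $(\oplus,n_\oplus+a+1)$ instead of $(\ominus,1)$;
- mass $\alpha q_a$ arrives at $(\oplus,1)$ instead of $(\ominus,n_\ominus+a+1)$.

Let $\Gamma=\sum_t w^tP_0^t\mathcal U$ for $|w|<1$. Conditioning on the next switch gives
$$
\Gamma(\oplus,1)=\frac{1-f_\oplus}{(1-w)(1-f_\oplus f_\ominus)},\qquad
\frac1{1-w}-\Gamma(\ominus,1)=\frac{1-f_\ominus}{(1-w)(1-f_\oplus f_\ominus)}.
$$
By the same conditioning, the first displacement changes $\Gamma$ by $1-\varphi_a$ times the second of these expressions. The second displacement changes it by $1-\varphi_a$ times the first. Summing over $a$ gives (6).

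Finally, reveal the events $\{\xi=a\}$ in increasing order of $a$. The corresponding increment of the conditional mean of $\xi$ has variance $p_a\mathsf P\{\xi>a\}\,\mathsf E[\xi-a\mid\xi>a]^2$. These are the terms of $Q(1)$, and they sum to $\sigma^2$. ∎

Two expansions near $u=0$ will be used. With $\delta=\frac12+Q'(1)/\sigma^2$,
$$
\begin{aligned}
\chi(u)&:=\mathsf Ee^{-u(\xi-\mathsf E\xi)}=1+\tfrac12\sigma^2u^2+O(u^3),\\
(1-e^{-u})Q(e^{-u})&=\sigma^2u\,(1-\delta u+O(u^2)).
\end{aligned}\tag{7}
$$

## III. Synchronization in a large population of pools

### A. The critical gain

**Theorem 3.1.** *Fix a bounded aperiodic jitter, $m\in\{1,2,\dots,\infty\}$, $k>0$ and $\beta\ge0$. Let $k_m$ be given by (1).*

*(i) Suppose $\alpha\to\alpha_*\in(0,1)$ as $D\to\infty$, and $k\sin^2(\pi\alpha_*)>k_m$. Then the equilibrium is linearly unstable for all large $D$. For symmetric pools, (5) has a root satisfying*
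$$
D^3\operatorname{Re}s\longrightarrow4\pi^2\sigma^2\,(k/k_m-1).
$$

*(ii) Suppose the pools are symmetric and $\beta(\delta-\sigma)<k<k_m$. Then the equilibrium is linearly stable for all large $D$.*

The lower bound on $k$ in (ii) does not involve $m$, and is vacuous under proportional control.

*Proof.* For integers $j$ with $0<|j|\le m/2$,
$$
c_j:=c(2\pi ij)=-\frac k{2m}-\frac{\beta}{4m^2\sin^2(\pi j/m)}-i\,\frac{k}{2m}\cot\frac{\pi j}{m},
$$
interpreted as a limit if $m=\infty$. Consequently,
$$
\operatorname{Re}c_j\le0,\qquad |\operatorname{Im}c_j|\le\operatorname{Im}c_{-1}=\pi k/k_m. \tag{8}
$$

(i) Here $m\ge3$. We look for a root near the alias of the daily resonance, writing
$$
s=-2\pi i+u,\qquad u=(2\pi i+\varsigma)/D,\qquad |\varsigma|\le1.
$$
Then $w=e^{-u}$, $f_\oplus=e^{-\alpha Du}\chi(u)$ and $f_\ominus=e^{-(1-\alpha)Du}\chi(u)$. After multiplication by $1-f_\oplus f_\ominus$, equation (5) becomes
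$$
1-e^{-\varsigma}\chi(u)^2+D^{-1}c(s)(1-w)Q(w)R(w)=0.
$$
The left side is $1-e^{-\varsigma}+O(D^{-2})$, uniformly in $\varsigma$. By Rouché's theorem it has a zero $\varsigma=O(D^{-2})$. At this zero,
$$
R\to R_*=2\sin^2(\pi\alpha_*)-i(1-2\alpha_*)\sin(2\pi\alpha_*),
$$
and (7) gives $D^2\varsigma\to-4\pi^2\sigma^2-2\pi i\sigma^2c_{-1}R_*$. Since $\operatorname{Im}R_*\le0$, it follows from (8) that
$$
\lim D^3\operatorname{Re}s=-4\pi^2\sigma^2+2\pi\sigma^2\operatorname{Im}(c_{-1}R_*)
\ \ge\ 4\pi^2\sigma^2\Big(\frac{k\sin^2(\pi\alpha_*)}{k_m}-1\Big).
$$
Equality holds if $\alpha_*=\frac12$. The limit is positive, so $|w|<1$ for large $D$. Then $1-f_\oplus f_\ominus\neq0$, and $s$ is a root of (5).

(ii) For a symmetric pool, (5) reads
$$
-f(w)=1+g(s)/D,\qquad g(s)=c(s)(1-w)Q(w),\qquad w=e^{-s}. \tag{9}
$$
Suppose that it has roots $s\ne0$ with $\operatorname{Re}s\ge0$ and $|\operatorname{Im}s|\le\pi m$, along a sequence $D\to\infty$. Write $s=2\pi ij+u$ with $|j|\le m/2$ and $|\operatorname{Im}u|\le\pi$, so that $f(w)=e^{-Du/2}\chi(u)$. After passing to a subsequence there are two cases.

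*Case 1: $|s|$ is bounded away from zero.* Then $c(s)$ and $g(s)$ are bounded, and (9) gives $|f(w)|\to1$. But $|f(w)|\le|\mathsf Ew^{\xi-\min\xi}|$, which is less than one on the closed disk except at $w=1$. Hence $u\to0$, eventually $j\ne0$, and $c(s)-c_j\to0$. Taking logarithms in (9) gives, for some odd integer $l$,
$$
\tfrac12Du=i\pi l+\tfrac12\sigma^2u^2-\sigma^2c_ju/D+o(|u|^2+|u|/D).
$$
It follows that $u=(2\pi il/D)(1+o(1))$. Substitute this on the right and take real parts:
$$
\tfrac12D\operatorname{Re}u=-\frac{2\pi^2l^2\sigma^2}{D^2}\Big(1-\frac{\operatorname{Im}c_j}{\pi l}+o(1)\Big).
$$
By (8) and $k<k_m$ this is eventually negative, a contradiction.

*Case 2: $s=u\to0$.* By (7),
$$
1+g/D=1+B+A/u+o(1/D),\qquad A=\sigma^2\beta/D,\quad B=\sigma^2(k-\beta\delta)/D.
$$
Since $\operatorname{Re}u\ge0$, for large $D$ we have
$$
\begin{aligned}
|1+B+A/u|^2&\ge1+2B+A^2/|u|^2,\\
|f(w)|^2&=\exp\big(-D\operatorname{Re}u+\sigma^2\operatorname{Re}(u^2)+O(|u|^3)\big)\le1-(1+o(1))\sigma^2|u|^2.
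\end{aligned}
$$
Equation (9) therefore implies
$$
2B+A^2/|u|^2+(1+o(1))\sigma^2|u|^2\le o(1/D).
$$
The arithmetic–geometric mean inequality gives $B+\sigma A\le o(1/D)$. This contradicts $k>\beta(\delta-\sigma)$. ∎

### B. Hidden waves

Instability alone does not show that the classes can stay far from equilibrium. The next result concerns the nonlinear model.

Let $K=K(\kappa)$ and $E=E(\kappa)$ be the complete elliptic integrals of modulus $\kappa$, and put $\kappa'=\sqrt{1-\kappa^2}$. The Jacobi function $\operatorname{sn}$ with this modulus has period $4K$ and range $[-1,1]$.

**Theorem 3.2.** *Consider symmetric pools with a fixed bounded aperiodic jitter. Let $m=\infty$, $\beta=0$ and $k>2\pi^2$. There is a unique $\kappa\in(0,1)$ with*
$$
k=8K\,(2E-\kappa'^2K). \tag{10}
$$
*For all large $D$, the closed loop (2) has a continuous solution of period $1/(1-\epsilon)$, where $\epsilon=1/D+o(D^{-3})$, such that*
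$$
\big|y_t-\tfrac12\big|\le\frac{\epsilon}{2(1-\epsilon)},\qquad
x_t=\frac12+\frac{8\kappa K}{k}\operatorname{sn}\big(4K(\epsilon-1)t\big)+o(1),
$$
*uniformly in $t\in\mathbb R$ as $D\to\infty$.*

The class with clock offset $\omega\in[0,1)$ updates at times $j+\omega$, $j\in\mathbb Z$. Its power therefore follows $\operatorname{sn}(4K(\epsilon j-\omega))$. A pool's position within the sampling interval thus determines when in the daily cycle it is likely to run. For $\kappa^2=\frac12$ we have $k\approx26.3$ and an amplitude of about $0.40$.

The proof reduces (2) to a fixed point problem. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\mathcal C$ be the space of continuous real functions on $\mathbb T$ that are *antiperiodic*, meaning $Z(\phi+\frac12)=-Z(\phi)$, with the supremum norm. For $Z\in\mathcal C$ and $|b|\le1$, define
$$
\epsilon=\frac1D\Big(1+\frac{\sigma^2b}{D^2}\Big),\qquad
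\Psi(\phi)=\lim_{j\to\infty}\pi_0P_{\epsilon Z(\phi-j\epsilon)}\cdots P_{\epsilon Z(\phi-\epsilon)}P_{\epsilon Z(\phi)}.
$$
Every $P_\zeta$ has the zero pattern of the primitive matrix $P_0$. For fixed $D$, products of a suitable fixed length therefore have entries bounded below when $\zeta$ is bounded. So the limit exists uniformly for bounded $Z$, and it is continuous in $(Z,b,\phi)$. Put
$$
X_D(Z,b)(\phi)=\Psi(\phi)(\mathcal U)-\tfrac12,\qquad
T_D(Z,b)(\phi)=\frac{k}{\epsilon(1-\epsilon)}\int_{\phi-\epsilon}^{\phi}X_D(Z,b).
$$
Both functions belong to $\mathcal C$, by the symmetry in (4). The map $T_D$ is continuous, and it is compact because its values are bounded and uniformly Lipschitz for fixed $D$.

Suppose that $Z=T_D(Z,b)$. Set $\phi_t=(\epsilon-1)t$, $\mu_t=\Psi(\phi_t)$ and $\zeta_t=\epsilon Z(\phi_t)$. Since $\phi_{t-1}=\phi_t-\epsilon$ in $\mathbb T$, we have $\mu_t=\mu_{t-1}P_{\zeta_t}$. Since $X_D$ has mean zero,
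$$
y_t-\frac12=\frac1{1-\epsilon}\int_{\phi_t}^{\phi_t+1-\epsilon}X_D
=-\frac1{1-\epsilon}\int_{\phi_t-\epsilon}^{\phi_t}X_D=-\frac{\zeta_t}{k}. \tag{11}
$$
Thus a fixed point gives an exact solution of (2), and the stated bound on $y_t$ holds.

Identity (11) also explains the phenomenon. The aggregate averages over almost a full turn of the wave, and the part left out is at the phase of the class that is reading the command. Negative feedback on the aggregate therefore acts as *positive* feedback on the power of that class.

To describe the limit, let $\rho$ be the invariant density of the diffusion on $\mathbb T$ with generator $\partial_\phi^2+(b-Z)\partial_\phi$. For some constant $J$,
$$
\rho'=(b-Z)\rho-J,\qquad \rho(\phi)\propto\int_0^1\exp\Big(-\int_\phi^{\phi+r}(b-Z)\Big)dr. \tag{12}
$$
Define
$$
X(Z,b)(\phi)=\int_{\phi-1/2}^{\phi}\rho-\frac12,\qquad T=kX.
$$
By (12), $T$ is a smooth compact map into $\mathcal C$.

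**Lemma 3.3.** *Let $D\to\infty$, and let $(Z_D,b_D)$ be bounded in $\mathcal C\times[-1,1]$.*

*(i) The sequence $T_D(Z_D,b_D)$ is relatively compact in $\mathcal C$.*

*(ii) If $(Z_D,b_D)\to(Z,b)$, then $X_D(Z_D,b_D)\to X(Z,b)$ and $T_D(Z_D,b_D)\to T(Z,b)$ in $\mathcal C$.*

The rotational symmetry is removed by requiring $Z(0)=0$. Accordingly, put
$$
\mathcal T(Z,b)=(T(Z,b),\,b-Z(0)),\qquad \mathcal T_D(Z,b)=(T_D(Z,b),\,b-Z(0)).
$$

**Lemma 3.4.** *For $k>2\pi^2$, equation (10) has a unique solution. With $Z_*(\phi)=8\kappa K\operatorname{sn}(4K\phi)$, the pair $(Z_*,0)$ is a fixed point of $\mathcal T$, and $1$ is not an eigenvalue of the derivative of $\mathcal T$ there.*

*Proof of Theorem 3.2.* Two properties of the Leray–Schauder degree are needed [12]. First, a fixed point of a compact $C^1$ map, at which $1$ is not an eigenvalue of the derivative, is isolated and has index $\pm1$. Second, the degree is constant along a compact homotopy with no fixed point on the boundary.

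Choose a closed ball of radius at most one, centered at $(Z_*,0)$, that contains no other fixed point of $\mathcal T$. Consider any sequence of fixed points in this ball of the maps $\lambda_D\mathcal T_D+(1-\lambda_D)\mathcal T$, where $\lambda_D\in[0,1]$ and $D\to\infty$. It is relatively compact by Lemma 3.3(i). By Lemma 3.3(ii) each of its limit points is fixed by $\mathcal T$, so the sequence converges to the center.

For large $D$ the homotopy therefore has no fixed point on the boundary. Hence $\mathcal T_D$ has a fixed point $(Z_D,b_D)$ in the ball, and $(Z_D,b_D)\to(Z_*,0)$. This gives $\epsilon=1/D+o(D^{-3})$ and, by Lemma 3.3(ii), $X_D\to Z_*/k$ uniformly. The theorem follows from (11). ∎

### C. Other loads and other clocks

For a fixed load, the range of $F$ indicates whether the gain may be raised with $m$. Part (i) below uses the discrete-time form of a formula from [3].

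**Proposition 3.5.** *Let $P_0$ be irreducible and aperiodic, with $G(1)>0$, and let $\beta=0$.*

*(i) If $P_0$ is reversible, the equilibrium is linearly stable whenever $0<k<m/\nu$, where $\nu$ is the variance of $\mathcal U$ under $\pi_0$.*

*(ii) If $\operatorname{Re}F(w)<0$ for some $|w|\le1$, there is a single gain $k$ at which the equilibrium is linearly unstable for all large $m$. This applies to every symmetric pool with $D>4\delta$.*

*Proof.* (i) Let $\tilde{\mathcal U}=\mathcal U-y^0=(I-P_0)H$. By [1],
$$
\mathcal E(x,x')=[H(x')-P_0H(x)]P_0(x,x').
$$
Under reversibility, the density of $\pi_0\mathcal E$ with respect to $\pi_0$ is thus $(I-P_0^2)H=(I+P_0)\tilde{\mathcal U}$. The spectral theorem gives probability weights $a_i$ and eigenvalues $\lambda_i\in(-1,1)$ such that
$$
G(w)=\nu\sum_i a_i\frac{1+\lambda_i}{1-\lambda_iw},\qquad
1-\frac{F(w)}{\nu}=\sum_i a_i\frac{w-\lambda_i}{1-\lambda_iw}.
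$$
Hence $|1-F/\nu|\le1$ on the closed disk.

For finite $m$, equation (5) says that $e^{s/m}=1-kF/m$. This is a strict convex combination of $1$ and $1-F/\nu$, so it either equals $1$ or has modulus less than one. For $m=\infty$, equation (5) says that $s=-kF$, which either vanishes or has negative real part.

(ii) The function $F$ is positive for real $w$ just below $1$. The open disk remains connected when the zeros of $F$ are removed. It therefore contains a point $w_0$ at which $F$ is nonzero and purely imaginary. Since $F$ has real coefficients, $w_0\ne0$, and we may assume that $F(w_0)=-i\gamma$ with $\gamma>0$.

Take $k=2\pi j/\gamma$ and $s=2\pi ij+u$, where $j$ is a positive integer. For $m=\infty$, equation (5) becomes $F(e^{-u})+i\gamma+u/k=0$. By Hurwitz's theorem it has a root with positive real part for large $j$. Fix such a $j$. Since $m(e^{s/m}-1)\to s$ locally uniformly, a second application of Hurwitz's theorem gives an unstable root for all large $m$.

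For a symmetric pool, (6) and (7) give
$$
F(e^{-u})=\frac{\sigma^2}{2D}\big(u+(D/4-\delta)u^2+O(u^3)\big).
$$
If $D>4\delta$, the real part is negative for small nonzero imaginary $u$. ∎

Random clocks provide a remedy. Suppose that, as in [4], [6], each load updates with probability $1/m$ at every grid step, and that $\beta=0$. The closed-loop Jacobian is then a convex combination of the identity and the Jacobian for $m=1$. It is therefore stable whenever the loop without super-sampling is stable.

### D. A numerical example

The following figures come from an approximate evaluation of (9), without rigorous error bounds. No proof depends on them.

The symmetric scenario in the arXiv version of [1] has $m=12$, $k=20$ and $\beta=48$, and its switching probabilities give $D\approx41.06$ and $\sigma^2\approx10.76$. The gain is too close to $k_{12}$ for the limit theorem to be a guide. Equation (9) gives a root near
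$$
s=-2\pi i+0.0012+0.153\,i.
$$
This indicates that the design is slightly unstable at zero reference, with a doubling time of roughly twelve days. Growth this slow would be easy to miss in a simulation of one week.

## IV. Conclusions

For pools with long, regular cycles, super-sampling shortens the delay but places a ceiling on the gain. In the long-cycle limit, the ceiling does not depend on the jitter. Theorem 3.2 shows that an almost constant aggregate does not certify that the loads are desynchronized.

Several questions remain open.

(i) Is the wave of Theorem 3.2 attracting? Does it persist for finite $m$, or under general PI control?

(ii) For an asymmetric schedule, Theorem 3.1 gives only an upper bound on the critical gain. What is its value?

(iii) A time-varying reference or a mixture of schedules will spread the daily resonance. How far does this raise the ceiling?

## References

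[1] S. Meyn, P. Barooah, A. Bušić, Y. Chen and J. Ehren, "Ancillary service to the grid using intelligent deferrable loads," *IEEE Trans. Automat. Control*, vol. 60, 2015. arXiv:1402.4600.

[2] E. Todorov, "Linearly-solvable Markov decision problems," *Advances in Neural Information Processing Systems 19*, 2007.

[3] A. Bušić and S. Meyn, "Passive dynamics in mean field control," arXiv:1402.4618.

[4] A. Bušić and S. Meyn, "Distributed randomized control for demand dispatch," arXiv:1603.05966.

[5] J. Mathias, R. Kaddah, A. Bušić and S. Meyn, "Smart fridge / dumb grid? Demand dispatch for the power grid of 2020," arXiv:1509.01531.

[6] Y. Chen, A. Bušić and S. Meyn, "State estimation for the individual and the population in mean field control with application to demand dispatch," arXiv:1504.00088.

[7] D. Yang, X. Wang and F. Blaabjerg, "Sideband-harmonic instability of paralleled inverters with asynchronous carriers," *IEEE Trans. Power Electron.*, vol. 33, pp. 4571–4577, 2018.

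[8] D. Angeli and P.-A. Kountouriotis, "A stochastic approach to 'dynamic-demand' refrigerator control," *IEEE Trans. Control Syst. Technol.*, vol. 20, 2012.

[9] B. Le Roux Tardif, "Do co-located AI training jobs synchronize? Load-dependent throttling as a coupling mechanism for phase-locking behind a shared power cap," arXiv:2607.19638.

[10] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence*. Springer, 1984.

[11] M. Clincy, B. Derrida and M. R. Evans, "Phase transition in the ABC model," *Phys. Rev. E*, vol. 67, 2003.

[12] K. Deimling, *Nonlinear Functional Analysis*. Springer, 1985.

[13] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.

## Appendix

### A. Diffusion limit: Proof of Lemma 3.3

Write $X_D$ and $T_D$ for their values at $(Z_D,b_D)$. Fix $S>0$ and a convergent sequence $\phi_D\to\phi$ in $\mathbb T$. Consider one pool whose transition into time $t\in\mathbb Z$ uses the command $\epsilon Z_D(\phi_D+\epsilon t)$, and whose law at time $t$ is $\Psi(\phi_D+\epsilon t)$.

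*The phase chain.* Let $t_0<t_1<\cdots$ be the switching times of this pool after time $-SD^3/\sigma^2$. Define
$$
\Phi_i=\begin{cases}\phi_D+\epsilon t_i&\text{if the pump turns on at }t_i,\\ \phi_D+\epsilon t_i-\frac12&\text{if it turns off.}\end{cases}
$$
By (4) and antiperiodicity, the tilt used in (3) at age $a$ of the next sojourn is the same in both cases:
$$
\theta_\oplus\big(\epsilon Z_D(\Phi_i+\epsilon a)\big)=-\tfrac12\epsilon Z_D\big(\Phi_i+\epsilon a-\tfrac12\big)+O(\epsilon^2).
$$
So $\Phi_i$ is a time-homogeneous Markov chain on $\mathbb T$. If the sojourn has length $\tau$, the increment of the chain is
$$
\Delta=\epsilon\tau-\tfrac12=\epsilon(\tau-D/2)+hb_D,\qquad h=\frac{\sigma^2}{2D^2}.
$$

A switch is possible at only a fixed number of ages, and at these ages $\epsilon a-\frac12=O(1/D)$. The law of $\tau-D/2$ is a smooth function of the tilts at these ages, and this function does not depend on $D$. When all the tilts equal $\theta$, the law is the exponential tilt of $\xi-\mathsf E\xi$, with mean $\sigma^2\theta+O(\theta^2)$. Consequently, uniformly in $\Phi_i$,
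$$
|\Delta|=O(1/D),\qquad \mathsf E[\Delta^2\mid\Phi_i]=2h(1+o(1)),\qquad \mathsf E[\Delta\mid\Phi_i]=h\,d_D(\Phi_i).
$$
The functions $d_D$ are uniformly bounded. Under the hypothesis of (ii), $d_D\to b-Z$ uniformly.

*Passage to the limit.* Lift the process $r\mapsto\Phi_{\lfloor r/h\rfloor}$ to $\mathbb R$, starting in $[0,1)$. Its martingale part has uniformly vanishing jumps, and predictable variation tending to $2r$. By the martingale central limit theorem [13, Ch. 7], this part converges to $\sqrt2$ times a Brownian motion. The drift is at most a constant times $h$ per step.

The processes are therefore tight. Each limit point $\Phi(r)$ is an Itô process with bounded drift and diffusion coefficient $\sqrt2$. By Girsanov's theorem, $\Phi(S)$ has no atoms. Under (ii), each limit point is the diffusion with drift $b-Z$, for some initial law.

Let $N$ be the index of the last switch at or before time $0$. Every sojourn has length $D/2+O(1)$, so $Nh\to S$ uniformly over sample paths. Along a convergent subsequence, $\Phi_N$ therefore converges in law to $\Phi(S)$.

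Only boundedly many switches occur during $|t|\le D$. For these times, the pump is on exactly when $\phi_D+\epsilon t-\Phi_N\in[0,\frac12]$ modulo one, unless this quantity is within $O(1/D)$ of an endpoint. Hence, along the subsequence and for any integers $j_D$ with $\epsilon j_D\to0$,
$$
X_D(\phi_D+\epsilon j_D)+\tfrac12\longrightarrow\mathsf P\{\phi-\Phi(S)\in[0,\tfrac12]\bmod 1\}. \tag{13}
$$

*Proof of (i).* The limit in (13) does not depend on $j_D$, and the argument applies to every subsequence. Thus $X_D(\phi_D+\epsilon j_D)-X_D(\phi_D)\to0$ for arbitrary $\phi_D$, whenever $\epsilon j_D\to0$.

The windows $[\phi-\epsilon,\phi)$ and $[\phi'-\epsilon,\phi')$ are matched by a measure-preserving bijection that moves each point by a multiple of $\epsilon$, of size at most $|\phi-\phi'|+\epsilon$. It follows that $T_D(\phi_D)-T_D(\phi_D')\to0$ whenever $\phi_D-\phi_D'\to0$. The functions $T_D$ are continuous and uniformly bounded, so (i) follows from the Arzelà–Ascoli theorem.

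*Proof of (ii).* A diffusion on the circle with bounded drift and constant nonzero noise is uniformly ergodic. The right side of (13) therefore differs from $X(Z,b)(\phi)+\frac12$ by an amount that vanishes as $S\to\infty$, uniformly in the initial law. Taking $j_D=0$ gives $X_D(\phi_D)\to X(Z,b)(\phi)$. Since the sequence $\phi_D$ was arbitrary, the convergence is uniform. Convergence of $T_D$ follows. ∎

### B. The limiting profile: Proof of Lemma 3.4

All integrals in this proof are over $[0,1]$.

*Construction.* For $\kappa\in(0,1)$ and $\lambda>0$, let $\psi$ solve
$$
\psi''=-\lambda\sinh\psi,\qquad \tanh(\psi(0)/2)=\kappa,\qquad\psi'(0)=0. \tag{14}
$$
Direct substitution shows that
$$
\sinh\frac\psi2=\frac{\kappa}{\kappa'}\cos\vartheta,\qquad
\vartheta'=\sqrt\lambda\cosh\frac\psi2=\frac{\sqrt\lambda}{\kappa'}\sqrt{1-\kappa^2\sin^2\vartheta},\qquad\vartheta(0)=0.
$$
Thus $\psi$ is even, has period $4\kappa'K/\sqrt\lambda$, and changes sign under a shift of half a period.

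The period equals one on the curve $\sqrt\lambda=4\kappa'K$. On this curve,
$$
-\psi'=8\kappa K\operatorname{sn}(4K\phi),\qquad
\int\cosh\psi=2\int\cosh^2\frac\psi2-1=\frac{2E}{\kappa'^2K}-1,
$$
and so
$$
\frac\lambda2\int\cosh\psi=8K(2E-\kappa'^2K)=:k(\kappa). \tag{15}
$$
The standard derivatives of $K$ and $E$ give
$$
\frac{dK}{d\kappa}=\frac{E-\kappa'^2K}{\kappa\kappa'^2}>0,\qquad
\frac{d}{d\kappa}(2E-\kappa'^2K)=\frac{E-\kappa'^2K}{\kappa}>0.
$$
Hence $k(\kappa)$ has a positive derivative, and increases from $2\pi^2$ to $\infty$. This proves the assertion about (10).

Fix the solution $\kappa$. For $(Z_*,0)=(-\psi',0)$, equation (12) gives $J=0$ and $\rho=e^\psi/\int\cosh\psi$. By (15),
$$
T(Z_*,0)'=k\big[\rho-\rho(\cdot+\tfrac12)\big]=\lambda\sinh\psi=-\psi''=Z_*'. \tag{16}
$$
Antiperiodic functions with the same derivative coincide, and $Z_*(0)=0$. So $(Z_*,0)$ is a fixed point of $\mathcal T$.

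*Nondegeneracy.* Let $(\dot Z,\dot b)$ be fixed by the derivative of $\mathcal T$, so that $\dot Z(0)=0$. Write $\dot Z=-\eta'$ with $\eta$ antiperiodic. Write the corresponding variation of $\rho$ as $\rho\ell$, where $\int\rho\ell=0$. Linearizing (12) and the fixed point equation gives
$$
\rho\ell'=(\dot b+\eta')\rho-\dot J,\qquad
-\eta''=k\big[\rho\ell-(\rho\ell)(\cdot+\tfrac12)\big]. \tag{17}
$$
Using antiperiodicity and $\rho'=\psi'\rho$, we obtain
$$
\int\psi'\eta''=-2k\int\rho'\ell=2k\int\rho\ell'=2k\Big(\dot b-\dot J+\int\rho\eta'\Big).
$$
By (16), the same integral equals $-\int\psi''\eta'=2k\int\rho\eta'$. Hence $\dot b=\dot J$.

Dividing the first equation in (17) by $\rho$ and integrating gives $\dot b=\dot J\int\rho^{-1}$. Since $\rho$ is not constant, $\int\rho^{-1}>1$. Therefore $\dot b=\dot J=0$.

It follows that $\ell=\eta-\bar\eta$, where $\bar\eta=\int\eta\sinh\psi\big/\int\cosh\psi$. The second equation in (17) becomes
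$$
\eta''=-\lambda\eta\cosh\psi+\lambda\bar\eta\sinh\psi,\qquad\eta'(0)=0.
$$
This is the variational equation of (14). So $\eta$ is the derivative of $\psi$ in a direction $(\dot\kappa,\dot\lambda)$ with $\dot\lambda=-\lambda\bar\eta$.

In particular $\eta$ is even, and antiperiodicity gives $\eta(\frac14)=0$. Since $\psi(\frac14)=0\ne\psi'(\frac14)$, the period is stationary in this direction. The direction is therefore tangent to the curve $\sqrt\lambda=4\kappa'K$. Differentiating (15) along it gives
$$
2\,\frac{dk}{d\kappa}\,\dot\kappa=\dot\lambda\int\cosh\psi+\lambda\int\eta\sinh\psi=0.
$$
Thus $\dot\kappa=0$, and tangency gives $\dot\lambda=0$. Hence $\eta=0$ and $\dot Z=0$. ∎
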